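# Tempered Rayleigh quotient samplers for sparse canonical correlation analysis can be as slow as blind search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse canonical correlation analysis (CCA) looks for a few variables in each of two datasets whose linear combinations are strongly correlated. Zhu and Atchadé attain the minimax rate for this problem with a quasi-posterior built from the Rayleigh quotient, which they sample by simulated tempering. Their experiments indicate a mixing time linear in the dimension $p$ once the sample size $n$ is large enough. We show that no such guarantee can hold under the assumptions of their statistical theorem, however the method is tuned. We construct Gaussian models with a constant eigenvalue gap in which thresholding finds the $s_\star$ relevant variables, while every local sampler needs $(p/(Ks_\star^{C}))^{(1-\varepsilon)s_\star}$ steps. Here $K$ is the smaller of the prior's sparsity cap and $ns_\star\log^2p$. The bound holds simultaneously for all priors on the model size, all polynomially bounded scalings, and all temperature ladders and weights, even when these depend on the data. A random walk that ignores the data essentially attains it.

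## 1 Introduction

Canonical correlation analysis [10] describes the dependence between two random vectors through their most correlated linear combinations. In high dimension one usually assumes that the principal pair of canonical vectors has only $s_\star$ nonzero entries. The minimax rate is then of order $\sqrt{s_\star\log(p)/n}$ [8]. Two-stage estimators that start from a convex relaxation attain it in polynomial time when $n\gg s_\star^2\log p$ [9, 14]. A reduction from planted clique suggests that a sample size of roughly this order is needed [9].

Zhu and Atchadé [18] dispense with the convex relaxation. They combine a multiple of the sample Rayleigh quotient with a spike-and-slab prior, and prove contraction at the minimax rate under an eigenvalue gap and bounds on sparse eigenvalues. They use simulated tempering to deal with local modes. For this sampler they give empirical evidence of good mixing above the $s_\star^2\log p$ barrier, and of a mixing time linear in $p$. The natural improvement of their work would be a polynomial mixing bound under the assumptions of the contraction theorem, perhaps after changing the prior, the scaling or the temperatures.

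We prove that this improvement is impossible. For fixed sparsity and identity within-view covariances, Theorem 1 gives a lower bound of order $(p/K)^{s_\star-2}$. Our main result, Theorem 2, treats growing sparsity with a constant gap. Collecting a fraction $\alpha$ of the signal variables then takes about $(p/K)^{\alpha s_\star}$ steps, which is the cost of blind search. With a sparsity cap this holds at every sample size. Without one, it holds up to nearly linear sample sizes.

Slow mixing of tempering is known for several other targets [4, 16]. In sparse regression, [17] exhibits a consistent posterior with a slow sampler, and obtains rapid mixing for a suitably truncated prior. For sparse PCA, [3] finds free energy wells in the conjecturally hard regime. The work [7] shows that low-temperature chains also fail in part of the easy regime, and succeed once the signal is strong enough. Closest in spirit is [6], which extends [11]: the Metropolis process and a tempered version of it miss planted cliques of nearly linear size. To our knowledge, no earlier bound for sparse PCA or CCA covers all temperatures and size priors at arbitrarily large sample sizes, with the exponent of exhaustive search.

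The mechanism is simple at the population level. A partial signal can be replaced by a smaller group of decoy variables with the same correlation, and the freed positions can be filled in many ways. The difficulty is the sampling noise. At the scaling of [18], it perturbs the log-weights of supports of size $k$ by as much as $\sqrt{nk\log p}$, far more than the entropy gain $s_\star\log p$. We therefore make the replacement in distribution, using the rotation invariance of the Gaussian slab. Exchangeability then bounds the resulting ratio of normalizing constants. The use of symmetry of a null model for this purpose appears in [2, 3], for additive Gaussian models.

Section 2 defines the class of samplers, and Section 3 states and discusses the lower bounds. The proofs are in the appendix.

## 2 Tempered sampling using a Rayleigh quotient function

Let $(X,Y)\sim\mathbf N(0,\Sigma)$ have $p/2$ coordinates in each view, and let $\mathbf Z=(\mathbf X,\mathbf Y)$ be the $n\times p$ matrix of $n$ independent observations. Throughout, $p\to\infty$ and $n\ge\log p$. For $\theta=(v_x,v_y)$, the sample Rayleigh quotient is
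$$
\mathsf R_n(\theta)=\frac{2\langle \mathbf Xv_x,\mathbf Yv_y\rangle}{\|\mathbf Xv_x\|^2+\|\mathbf Yv_y\|^2}\in[-1,1],
$$
with $0/0=0$. For a support $\delta\subseteq\{1,\dots,p\}$, let $\theta_\delta$ be $\theta$ with its entries outside $\delta$ set to zero. Define
$$
z_\sigma(\delta)=\mathbb E_\theta\exp\big(\sigma\mathsf R_n(\theta_\delta)\big),\qquad \theta\sim\mathbf N(0,I_p).
$$
We fix a constant $a\ge1$ and a nonrandom sparsity cap $s\le p$. The choice $s=p$ means that there is no cap.

**H1.** The target $\bar\Pi$ is a joint distribution of $\delta$ and any auxiliary variables, with marginal
$$
\bar\Pi(\delta)=\sum_{i=1}^N w_i(|\delta|)\,z_{\sigma_i}(\delta).
$$
Here $0\le\sigma_i\le p^a$, $w_i\ge0$, and $w_i(k)=0$ for $k>s$.

**H2($d$).** The sampler is a Markov chain, not necessarily homogeneous or reversible. Each step leaves $\bar\Pi$ invariant, adds at most $d$ variables to $\delta$, and removes at most $d$.

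**Remark 2.1.** The simulated tempering distribution of [18] satisfies H1 with $\sigma_i=\sigma_n/t_i$, where $\sigma_n$ is the scaling and $t_i$ are the temperatures. Indeed, $\mathsf R_n$ is scale invariant, so integrating out the spike and the slab leaves $z_{\sigma_i}(\delta)$ times a function of $i$ and $|\delta|$. One iteration of their Algorithm 1 with batch size $J$ consists of $J+2$ steps satisfying H2(1). Our assumptions also allow exact draws of the coefficients, informed proposals, and arbitrary jumps between temperatures.

Our models consist of independent blocks of variables. A *noise variable* is a single $\mathbf N(0,1)$ variable. The *signal block* $S_\star=S_x\cup S_y$ has $m=s_\star/2$ variables in each view. Its within-view covariances are the identity, and all its cross-covariances equal $\lambda/m$, for a fixed $\lambda\in(0,1)$. It carries the principal canonical pair $\theta_\star=s_\star^{-1/2}\mathbf 1_{S_\star}$, which has correlation $\lambda$.

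We measure progress by the overlap
$$
\mathsf{ov}(\delta)=\frac1m\min\big(|\delta\cap S_x|,|\delta\cap S_y|\big).
$$
If $\mathsf{ov}(\delta)<\alpha$, then in one of the views every estimate supported on $\delta$ has squared cosine less than $\alpha$ with the true canonical vector. Set
$$
K=\min\big(s,\lceil ns_\star\log^2p\rceil\big),\qquad
\mathcal B_\alpha=\{\mathsf{ov}(\delta)\ge\alpha,\ |\delta|\le K\},\qquad
\mathcal N=\{\delta\cap S_\star=\emptyset\}.
$$
Let $\tau_\alpha$ be the first time at which the chain is in $\mathcal B_\alpha$.

**H3($W$).** We have $\bar\Pi(\mathcal N)>0$. The initial law $\mu$ is concentrated on $\mathcal N\cup\{|\delta|>K\}$ and satisfies $\mu\le W\,\bar\Pi/\bar\Pi(\mathcal N)$.

**Remark 2.2.** The law $\mu=\bar\Pi(\cdot\mid\mathcal N)$ satisfies H3(1), and this suffices for a lower bound on the mixing time. H3 also covers a start at a hot level. Suppose, for instance, that $K=o(p)$ and that a level of stationary weight $\omega$ has $\sigma_i=0$ and uniform $\delta$. Its law, conditioned on the overwhelmingly likely event $|\delta|>K$, satisfies H3($2/\omega$).

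## 3 Lower bounds on the mixing time

### 3.1 Fixed sparsity

**Model I** consists of the signal block, $\lfloor p/8\rfloor$ decoy pairs, and noise variables. A decoy pair has one standard normal variable in each view, with correlation $\lambda\sqrt{1-1/m}$. Both within-view covariance matrices are the identity.

**Theorem 1.** *Consider Model I with $m\ge2$ fixed and $K=o(p)$. Assume H1 with $N$ bounded, and with the $\sigma_i$ and $w_i$ nonrandom, except that each $w_i$ may be multiplied by a data-dependent constant. There is a function of the data $\xi_p=O_{\mathbb P}(1)$ such that every sampler satisfying H2(1) and H3($W$) obeys*
$$
\mathbb P(\tau_1\le t\mid\mathbf Z)\le \xi_p\,W\,t\,(K/p)^{s_\star-2}\qquad\text{for all }t.
$$

*Proof.* See Section A.1. ∎

The mixing experiments of [18] use $s_\star=6$ and $\lambda=0.9$. For these values the decoys have correlation about $0.73$. With a bounded cap, the chain needs order $p^4$ steps at every sample size. With no cap and $n=O(\log p)$, it needs $p^{4-o(1)}$ steps.

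### 3.2 Growing sparsity

Fix $\varepsilon\in(0,1)$ and put
$$
\gamma=\varepsilon/4,\qquad q=\lfloor\gamma m\rfloor,\qquad b=4/\gamma,\qquad L=2m^{D+2},\qquad M=\Big\lfloor\frac{p}{8m^2L}\Big\rfloor .
$$
The integer $D=D(\varepsilon,a)$ is chosen in Section A.3. A *type* is a pair $(\ell_x,\ell_y)\in\{1,\dots,m\}^2$ with $2\gamma m\le\min(\ell_x,\ell_y)\le(1-\gamma)m$. A *decoy block* of this type has $L$ variables in each view,
$$
X_j=G_j+\sqrt{b/q}\;\zeta_x,\qquad Y_j=G_j'+\sqrt{b/q}\;\zeta_y .
$$
The $G_j,G_j'$ are independent standard normals. The pair $(\zeta_x,\zeta_y)$ is independent of them and is standard bivariate normal with correlation
$$
\lambda'=\Big(1+\frac1b\Big)\frac{\lambda\sqrt{\ell_x\ell_y}}{m}\le\lambda\Big(1-\frac\gamma4\Big).\tag{1}
$$

**Model II** consists of the signal block, $M$ decoy blocks of each type, and noise variables. By (1), the gap between its two largest canonical correlations is at least $\lambda\varepsilon/16$.

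**Theorem 2.** *There is a constant $C=C(\varepsilon,a)$ with the following property. Consider Model II with $s_\star\ge\log p$ and $Ks_\star^C\le p$. On an event for $\mathbf Z$ whose probability tends to one, every target and sampler satisfying H1, H2($\varepsilon s_\star/8$) and H3($W$) obey*
$$
\mathbb P(\tau_\alpha\le t\mid\mathbf Z)\le W\,t\,\Big(\frac{Ks_\star^{C}}{p}\Big)^{(\alpha-\varepsilon)s_\star}\qquad\text{for all }t\text{ and all }\alpha\in(\varepsilon,1].\tag{2}
$$
*The number of levels, the $\sigma_i$, the $w_i$ and the transition kernels may all depend on the data.*

*Proof.* See Section A.2. ∎

The total variation distance to $\bar\Pi$ at time $t$ is at least $\bar\Pi(\mathcal B_\alpha)$ minus the right side of (2). A posterior that is carried by supports of size at most $K$ and contracts around $\theta_\star\theta_\star^{\mathsf T}$ gives $\mathcal B_\alpha$ probability tending to one, for each fixed $\alpha<1$. So whenever the target level is statistically useful, the chain fails to sample it for the stated time.

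For example, take $s_\star\asymp p^c$ with $c>0$ small. The lower bound is then $\exp(\Omega(p^c\log p))$. This holds for a cap $s\asymp s_\star$ and any $n$, and also without a cap for all $n\le p^{0.99}$.

### 3.3 The two models are easy

In both models the smallest eigenvalue of $\Sigma$ is $1-\lambda$, principal submatrices of size $O(s_\star)$ have bounded norm, and the gap is bounded below. By the standard bounds for Gaussian sample covariances, the assumptions that [18] places on the model and the data hold with high probability when $s\asymp s_\star$ and $n\gg s_\star\log p$.

Suppose now that $n\gg s_\star^2\log p$. All nonzero entries of $\Sigma$ are at least $\lambda/m$, so thresholding the sample covariance at $\lambda/(2m)$ identifies them with high probability. The set $S_\star$ is the only connected component of size $s_\star$ in the resulting graph. This takes $O(np^2)$ operations.

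A convex relaxation in the style of [9, 14] also succeeds, knowing only $s_\star$. Write $B=\mathrm{diag}(\Sigma_x,\Sigma_y)$ and $A=\Sigma-B$, with sample versions $\hat B$ and $\hat A$. Let $\hat P$ maximize $\langle\hat A,P\rangle$ over $P\succeq0$ subject to $\langle\hat B,P\rangle=1$ and $\sum_{jk}|P_{jk}|\le2s_\star$. Comparison with the feasible multiple of $\theta_\star\theta_\star^{\mathsf T}$ gives
$$
\langle\lambda B-A,\hat P\rangle=O_{\mathbb P}\big(s_\star\sqrt{\log(p)/n}\big).
$$
Since $\lambda B-A\succeq\mathsf{gap}\cdot(B-\theta_\star\theta_\star^{\mathsf T})$ and $B\succeq I$, it follows that $\|\hat P-\theta_\star\theta_\star^{\mathsf T}\|_{\mathsf F}\to0$ in probability.

### 3.4 Connection with blind search

Let $K\ge2s_\star$, and consider the lazy walk on supports of size $K$ that swaps a uniformly chosen pair of variables. It ignores the data, satisfies H1 and H2(1), and mixes in time polynomial in $p$. Its stationary law gives $\mathcal B_\alpha$ mass at least $(K/2p)^{\alpha s_\star+2}$. Therefore
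$$
\mathbb E\tau_\alpha\le p^{O(1)}(2p/K)^{\alpha s_\star}.
$$
Hence, when $\log s_\star=o(\log(p/K))$, the exponent in Theorem 2 is optimal up to $\varepsilon$.

**Remark 3.1.** Changing the quasi-likelihood does not help. With $K$ replaced by the cap $s$, the proof of Theorem 2 applies to any list of at most $p^a$ bounded positive measurable functions $\Psi(\mathbf Xv_x,\mathbf Yv_y)$, fixed in advance, in place of the functions $e^{\sigma\mathsf R_n}$. This includes rank-based and robust measures of association between the two canonical variates.

## 4 Conclusion

Over the class of models for which the Rayleigh quotient quasi-posterior is minimax, local tempered sampling can be essentially as slow as exhaustive search. This happens at sample sizes where convex relaxation succeeds. A polynomial guarantee over this class must therefore use something outside H1–H3, such as an informed start or moves that replace a whole support.

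Some questions remain. Our models have many canonical pairs, whereas the simulations of [18] have one, and we prove nothing about that submodel. The bounds concern starts satisfying H3 and tuning that is fixed during the run. They do not describe the adaptive algorithm of [18] from its particular initialization. Finally, the largest eigenvalue in Model II is polynomial in $s_\star$. The assumptions of [18] allow this, but it would be interesting to prove Theorem 2 with a bounded spectrum.

## A Proofs

We take $p$ large. Both models then have at least $p/4$ noise variables in each view, all variances are at most $2$, and $K\le p/4$. The constants $c,c',C_1>0$ may change between occurrences.

A *column* is a vector of $\mathbb R^n$ labelled by a view. For any finite collection $\delta$ of columns, taken from the data or not, let $\mathbf X_\delta$ and $\mathbf Y_\delta$ contain its columns of each view. Put $\Gamma_\delta=\mathrm{diag}(\mathbf X_\delta\mathbf X_\delta^{\mathsf T},\mathbf Y_\delta\mathbf Y_\delta^{\mathsf T})$. Then
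$$
z_\sigma(\delta)=\int\Psi\;\mathrm d\mathbf N(0,\Gamma_\delta),\qquad \Psi(u,v)=\exp\Big(\frac{2\sigma\langle u,v\rangle}{\|u\|^2+\|v\|^2}\Big).\tag{3}
$$
In particular, $z_\sigma(\delta)$ is unchanged when some columns of one view are replaced by an orthogonal recombination of them. We call this *rotation invariance*.

Let $\mathcal U$ be the collection of data columns outside $S_\star$. For collections $\mathcal V$ and $V$, define
$$
Z_k(\mathcal V)=\sum_{\delta\subseteq\mathcal V,\ |\delta|=k}z_\sigma(\delta),\qquad
f_{\sigma,k}(V)=\frac1{Z_k(\mathcal U)}\sum_{\delta\subseteq\mathcal U,\ |\delta|=k-|V|}z_\sigma(\delta\cup V).
$$
For $T\subseteq S_\star$, write $V_T$ for the corresponding columns. They are independent of $\mathcal U$. By H1, for any set $I\subseteq\{0,\dots,K\}$ of sizes,
$$
\bar\Pi(\delta\cap S_\star=T,\ |\delta|\in I)\le\bar\Pi(\mathcal N)\max_{i\le N,\ k\in I}f_{\sigma_i,k}(V_T).\tag{4}
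$$
The inequality in H3 is preserved by every step of the chain. Hence, for any set $\mathcal W$ of supports,
$$
\mathbb P(\text{the chain visits }\mathcal W\text{ at one of the times }1,\dots,t\mid\mathbf Z)\le Wt\,\frac{\bar\Pi(\mathcal W)}{\bar\Pi(\mathcal N)}.\tag{5}
$$
For the same reason, the chain never exceeds the cap.

We use the following case of [5, Theorem 1]. Let $\xi_1,\dots,\xi_r$ be centered jointly Gaussian vectors with joint covariance $\Theta$, and let $\Theta_0$ be the block-diagonal part of $\Theta$. For measurable sets $F_i$ and $\kappa>0$,
$$
\Theta\preceq\kappa\Theta_0\ \Longrightarrow\ \mathbb P(\xi_i\in F_i\text{ for all }i)\le\prod_i\mathbb P(\xi_i\in F_i)^{1/\kappa}.\tag{6}
$$
The reverse inequality holds when $\Theta\succeq\kappa\Theta_0$.

### A.1 Proof of Theorem 1

Consider the step at which the chain first enters $\mathcal B_1$. If it adds a signal variable, the preceding support has $s_\star-1$ signal variables and size at most $K$. Otherwise the preceding support has size $K+1$. In that case $K<s$, and the new support contains $S_\star$ and has size $K$. We bound the mass of these two kinds of supports and apply (5).

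Fix a level $i$ with $w_i$ not identically zero on $\{0,\dots,K\}$, and fix $T\subset S_\star$ with $|T|=s_\star-1$. The cross-covariance of $T$ has rank one and singular value $\lambda\sqrt{1-1/m}$. A deterministic rotation in each view therefore turns $V_T$ into a collection $V$ consisting of one decoy pair and $s_\star-3$ noise columns, independent of $\mathcal U$.

Give the subsets of $\mathcal U\cup V$ of size at most $K$ probabilities proportional to $w_i(|\delta|)z_{\sigma_i}(\delta)$. Let $\chi_1$ be the probability of meeting $V$, and $\chi_2$ the probability of containing $V$. In $\mathcal U\cup V$ the decoy pairs are exchangeable, and so are the noise columns of each view. Consequently,
$$
\mathbb E\chi_1\le\frac{8s_\star K}{p},\qquad \mathbb E\chi_2\le\frac{8K}{p}\Big(\frac{4K}{p}\Big)^{s_\star-3}.
$$
By rotation invariance, the weight at level $i$ of $\{\delta\cap S_\star=T,\ |\delta|\le K\}$ is $\chi_2/(1-\chi_1)$ times that of $\mathcal N\cap\{|\delta|\le K\}$. This ratio is $O_{\mathbb P}((K/p)^{s_\star-2})$, and it does not change when $w_i$ is multiplied by a constant.

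By (4) and Lemma 6 below, supports of the second kind have mass $O_{\mathbb P}((K/p)^{s_\star})\,\bar\Pi(\mathcal N)$. There are boundedly many $i$ and $T$, so the theorem follows. ∎

### A.2 Proof of Theorem 2

Put $\eta=e^{-(2a+5)m}$ and $C=D+6$. We use two estimates, proved below.

Proposition 3 shows that, for $k\le K$ and $2\gamma\le\mathsf{ov}(T)\le1-\gamma$,
$$
f_{\sigma,k}(V_T)\le48(1+b)\,\eta^{-1}(8LK/p)^{|T|-2q}\tag{7}
$$
except with probability $3\eta$.

When $K<s$, Lemma 6 and Markov's inequality show that, for $K-m\le k\le K$ and any $T\subseteq S_\star$,
$$
f_{\sigma,k}(V_T)\le5\eta^{-1}(2K/p)^{|T|}\tag{8}
$$
except with probability $\eta$, apart from one common event of probability $o(1)$.

Since $p\le e^{2m}$, there are at most $2e^{(2a+4)m}$ triples $(\sigma,k,T)$ with $\sigma\le p^a$ an integer. With probability tending to one, (7) and (8) therefore hold for all triples in their ranges. Because $|\mathsf R_n|\le1$, they then hold for all real $\sigma\in[0,p^a]$, with an extra factor $e^2$. We work on this event, which does not depend on the target or the sampler.

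Fix $\alpha\in(\varepsilon,1]$ and set $\alpha'=\alpha-2\gamma$. The chain starts outside $\mathcal B_{\alpha'}$, and $\mathcal B_{\alpha'}\supseteq\mathcal B_\alpha$. Just before it first enters $\mathcal B_{\alpha'}$, either its overlap is less than $\alpha'$, or its size exceeds $K$. A step adds and removes at most $\gamma m$ variables each. So the entrance point lies in
$$
\mathcal W_1=\{\alpha'\le\mathsf{ov}(\delta)\le\alpha'+\gamma,\ |\delta|\le K\},
$$
or, if $K<s$, possibly in
$$
\mathcal W_2=\{\mathsf{ov}(\delta)\ge\alpha',\ K-m\le|\delta|\le K\}.
$$
Let $\mathcal W$ be the union of these sets, omitting $\mathcal W_2$ when $K=s$.

Estimate (7) applies to $\mathcal W_1$, and (8) applies to $\mathcal W_2$. In both cases $T=\delta\cap S_\star$ satisfies $|T|-2q\ge(\alpha-3\gamma)s_\star$. Summing (4) over at most $4^m$ sets $T$ gives
$$
\frac{\bar\Pi(\mathcal W)}{\bar\Pi(\mathcal N)}\le e^{C_1m}\Big(\frac{8LK}p\Big)^{(\alpha-3\gamma)s_\star}\le\Big(\frac{8e^{C_1/\gamma}LK}p\Big)^{(\alpha-3\gamma)s_\star}\le\Big(\frac{Ks_\star^C}p\Big)^{(\alpha-\varepsilon)s_\star}.
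$$
We used $\alpha-3\gamma\ge\gamma$ in the second inequality and $Ks_\star^C\le p$ in the third. Now (5) gives (2). ∎

### A.3 Replacing a partial signal by decoys

**Proposition 3.** *Under the conditions of Theorem 2, fix $\sigma\ge0$, $k\le K$, and $T\subseteq S_\star$ with $2\gamma\le\mathsf{ov}(T)\le1-\gamma$. Then (7) fails with probability at most $3\eta$.*

*Proof.* Write $f=f_{\sigma,k}$, and let $x$ be the right side of (7). Let $\ell_x$ and $\ell_y$ count the variables of $T$ in each view, and put $\ell=\ell_x+\ell_y$. We may assume $k\ge\ell$. Call $\mathcal U$ *bad* if
$$
\mathbb P(f(V_T)>x\mid\mathcal U)>\eta.
$$
It suffices to show that $\mathcal U$ is bad with probability at most $2\eta$.

**Step 1: A substitute for $V_T$.** Write $\mathbb R^\ell=\mathbb R^{\ell_x}\oplus\mathbb R^{\ell_y}$. Let $e_x,e_y\in\mathbb R^\ell$ be the unit vectors equal to $q^{-1/2}$ on the first $q$ coordinates of the respective summand.

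Take a fresh decoy block of type $(\ell_x,\ell_y)$, independent of $\mathcal U$. In each view choose $q$ of its columns, and complete them with fresh noise columns to obtain $\ell_x$ and $\ell_y$ columns. This gives the $n\times\ell$ matrix
$$
V=G+\sqrt b\,(\zeta_xe_x^{\mathsf T}+\zeta_ye_y^{\mathsf T}).\tag{9}
$$
Here $G$ is standard Gaussian, and $\zeta=(\zeta_x,\zeta_y)$ now contains the $n$ observations of the two factors.

By rotation invariance, we may assume that the rows of $V_T$ have covariance
$$
I+\lambda_T(e_xe_y^{\mathsf T}+e_ye_x^{\mathsf T}),\qquad\lambda_T=\lambda\sqrt{\ell_x\ell_y}/m.
$$
Let $S$ multiply $e_x$ and $e_y$ by $\sqrt{1+b}$ and fix their orthogonal complement. By (1) we have $b\lambda'=(1+b)\lambda_T$, so $V_TS$ has the same law as $V$.

Replacing $V_T$ by $V_TS$ in (3) amounts to giving its coefficients the law $\mathbf N(0,S^2)$. The density of this law is everywhere at least $(1+b)^{-1}$ times that of $\mathbf N(0,I)$. Hence $f(V_T)\le(1+b)f(V_TS)$. For a bad $\mathcal U$, the event
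$$
F=\{f(V)>x/(1+b)\}
$$
therefore has conditional probability greater than $\eta$.

**Step 2: Conditioning on the factors.** Fix a bad $\mathcal U$. By (9), the largest canonical correlation between $V$ and $\zeta$ is at most $\sqrt{2b/(1+2b)}$. The reverse form of (6) thus applies to $(V,\zeta)$, with $\kappa_0=1-\sqrt{2b/(1+2b)}$.

Apply it to $F$ and to the set of $\zeta$ for which $\mathbb P(F\mid\zeta)<(\eta/2)^{1/\kappa_0}$. It shows that this set has probability less than $1/2$. So, with probability at least $1/2$ over $\zeta$,
$$
\mathbb P(F\mid\zeta)\ge e^{-hm},\qquad h=(2a+6)/\kappa_0.
$$
We define $D$ to be the integer supplied by Lemma 4 for $\gamma$ and this $h$. It depends only on $\varepsilon$ and $a$.

**Step 3: Finding the event in a fresh package.** A *package* consists of a decoy block of type $(\ell_x,\ell_y)$ together with $L$ noise columns in each view. Let $\mathcal P$ be a fresh package. It contains enough columns to give each of the $\ell$ positions in (9) its own $2m^{D+1}$ candidates.

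Given $\zeta$, the event $F$ is invariant under rotations of $G$ within each view that fix $e_x$ and $e_y$. By Step 2 and Lemma 4, for a bad $\mathcal U$ the package contains a collection $V$ with $f(V)>x/(1+b)$, with conditional probability at least $1/12$.

**Step 4: Exchangeability.** Set
$$
\pi=\mathbb P\big(Z_k(\mathcal U\cup\mathcal P)>2Z_k(\mathcal U)\mid\mathcal U\big).
$$
The collection $\mathcal U$ contains $M$ disjoint independent copies of $\mathcal P$, and at least $K$ other columns. Condition on those other columns and apply Lemma 5 with $r=\lceil(2a+5)m\rceil$. The assumption $Ks_\star^{D+6}\le p$ gives $M\ge48eKr$. Hence
$$
\mathbb P(\pi>1/24)\le(48Kr/M)^r\le\eta.\tag{10}
$$

Let $\chi$ be the fraction of $Z_k(\mathcal U\cup\mathcal P)$ contributed by supports that contain at least $\ell-2q$ noise columns of $\mathcal P$. There are at most $(2L)^{\ell-2q}$ ways to choose such columns. The noise columns of each view of $\mathcal U\cup\mathcal P$ are exchangeable and number at least $p/4$. Therefore
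$$
\mathbb E\chi\le(2L)^{\ell-2q}(4K/p)^{\ell-2q}.
$$

Suppose that $\mathcal U$ is bad and $\pi\le1/24$. With conditional probability at least $1/24$, the collection $V$ of Step 3 exists and $Z_k(\mathcal U\cup\mathcal P)\le2Z_k(\mathcal U)$. In that case $\chi\ge f(V)/2>x/(2(1+b))$. It follows that
$$
\mathbb P(\mathcal U\text{ is bad},\ \pi\le1/24)\le\frac{48(1+b)}{x}\,\mathbb E\chi\le\eta.
$$
Together with (10), this proves the proposition. ∎

The next lemma says that a rotation-invariant event of probability $e^{-O(m)}$ already occurs among polynomially many columns. Its last step is a truncated second moment argument of the kind used for the spread lemma [1, 13]. A related sampling principle for random subspaces appears in [12].

**Lemma 4.** *Fix $\gamma\in(0,1)$ and $h>0$. There is an integer $D$ such that the following holds for all large $m$ and all $n$.*

*Let $q=\lfloor\gamma m\rfloor\le\ell_x,\ell_y\le m$ and $\ell=\ell_x+\ell_y$, and define $e_x,e_y$ as above. Let $\mathcal O$ be the group of orthogonal matrices that preserve $\mathbb R^{\ell_x}$ and $\mathbb R^{\ell_y}$ and fix $e_x$ and $e_y$. Suppose that $F\subseteq\mathbb R^{n\times\ell}$ is invariant under right multiplication by $\mathcal O$ and has standard Gaussian measure at least $e^{-hm}$.*

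*For each of the $\ell$ positions, draw $Q=2m^{D+1}$ independent $\mathbf N(0,I_n)$ candidates. Then, with probability at least $1/6$, some choice of one candidate per position gives a matrix in $F$.*

*Proof.* Let $G$ be a standard Gaussian $n\times\ell$ matrix, and let $G_J$ denote its columns indexed by $J$. For nonempty $J$, define
$$
F_J=\big\{g:\ \mathbb P(F\mid G_J=g)>m^{D|J|}\,\mathbb P(F)\big\}.
$$
By Markov's inequality, $\mathbb P(G_J\in F_J)\le m^{-D|J|}$. We first show that, for $D$ large,
$$
\beta_J:=\mathbb P(G_J\in F_J\mid G\in F)\le m^{-4|J|}.\tag{11}
$$

Put $j=|J|$ and $r=\lceil m/(j\log m)\rceil$. Draw $O_1,\dots,O_r$ independently from the Haar measure on $\mathcal O$. Let $U_i$ consist of the columns of $O_i$ indexed by $J$, and set $U=[U_1,\dots,U_r]$. The invariance of $F$ and Jensen's inequality give
$$
\mathbb P(GU_i\in F_J\text{ for all }i)\ge\mathbb P(F)\,\beta_J^{\,r}.\tag{12}
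$$
Given $U$, each $GU_i$ is standard Gaussian, and their joint covariance is at most $\|U\|_{\mathsf{op}}^2I$. So (6) gives, for every $\kappa\ge1$,
$$
\mathbb P(GU_i\in F_J\text{ for all }i)\le m^{-Djr/\kappa}+\mathbb P(\|U\|_{\mathsf{op}}^2>\kappa).\tag{13}
$$

If $r=1$, the last term vanishes. If $r\ge2$, then $jr\le2m/\log m$, and we bound it as follows. Fix unit vectors $y\in\mathbb R^\ell$ and $w=(w_1,\dots,w_r)$ with $w_i\in\mathbb R^J$. Then $y^{\mathsf T}Uw=\sum_iy^{\mathsf T}O_iw_i$.

The mean of $O_iw_i$ is the projection of $w_i$ on the span of $e_x,e_y$, which has norm at most $\sqrt{j/q}\,\|w_i\|$. Thus $|\mathbb E\,y^{\mathsf T}Uw|\le\sqrt{jr/q}\le1$ for large $m$. The centered part of $O_iw_i$ consists of two independent uniform vectors on spheres of radius at most $\|w_i\|$, in spaces of dimension at least $q-1$. Such vectors are sub-Gaussian, so
$$
\mathbb P(y^{\mathsf T}Uw>1+u)\le e^{-cqu^2}.
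$$
Taking $1/4$-nets for $y$ and $w$ [15, Section 4.4] yields
$$
\mathbb P(\|U\|_{\mathsf{op}}>2+2u)\le9^{3m}e^{-cqu^2}.
$$
We can therefore choose $\kappa=\kappa(\gamma,h)$ so that the last term of (13) is at most $e^{-(h+9)m}$.

Take $D\ge\kappa(h+5)$. Since $e^{hm}\le m^{hjr}$, (12) and (13) give
$$
\beta_J^{\,r}\le m^{-5jr}+e^{-9m}\mathbf 1_{\{r\ge2\}}\le m^{-4jr}.
$$
The last inequality uses $m^{-4jr}\ge e^{-8m}$ when $r\ge2$. This proves (11).

Let $F'$ be the part of $F$ on which $G_J\notin F_J$ for every nonempty $J$. Since
$$
\sum_{J\ne\emptyset}\beta_J\le(1+m^{-4})^{2m}-1\le1/2,
$$
we have $\mathbb P(F')\ge\mathbb P(F)/2$. Moreover, $\mathbb P(F'\mid G_J)\le m^{D|J|}\mathbb P(F)$ for every $J$.

Let $\nu$ count the choices of candidates that lie in $F'$. Two choices that agree exactly on $J$ both lie in $F'$ with probability
$$
\mathbb E\big[\mathbb P(F'\mid G_J)^2\big]\le2m^{D|J|}\,\mathbb P(F')^2.
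$$
There are at most $Q^{2\ell-|J|}$ such pairs. Summing over $J$,
$$
\mathbb E\nu^2\le2(1+m^D/Q)^\ell(\mathbb E\nu)^2\le2e\,(\mathbb E\nu)^2.
$$
By the Cauchy–Schwarz inequality, $\mathbb P(\nu>0)\ge1/(2e)>1/6$. ∎

The following lemma is a weighted form of the classical branching bound on the number of minimal transversals of a hypergraph.

**Lemma 5.** *Let $\mathcal V$ be a fixed collection of at least $k\ge1$ columns, and let $\mathcal P_1,\mathcal P_2,\dots$ be i.i.d. finite collections of columns. Put $Z(I)=Z_k(\mathcal V\cup\bigcup_{i\in I}\mathcal P_i)$ and*
$$
\pi=\mathbb P\big(Z(\{1,\dots,M+1\})>2Z(\{1,\dots,M\})\mid\mathcal P_1,\dots,\mathcal P_M\big).
$$
*Then $\mathbb E\pi^r\le(2kr/M)^r$ for every integer $r\ge1$.*

*Proof.* Take complements in $\{1,\dots,M+r\}$. Call a set $R$ of size $r$ *critical* if $Z(R^c\cup\{i\})>2Z(R^c)$ for all $i\in R$. Then $\mathbb E\pi^r$ is the probability that $\{M+1,\dots,M+r\}$ is critical. By exchangeability, this is the expected number of critical sets divided by $\binom{M+r}r$, and $\binom{M+r}r\ge(M/r)^r$. It remains to show that there are always at most $(2k)^r$ critical sets.

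Fix all columns. Start from $R'=\emptyset$ and repeat the following step $r$ times. Draw a support of size $k$ from $\mathcal V\cup\bigcup_{i\notin R'}\mathcal P_i$, with probability proportional to $z_\sigma$, and pick one of its columns uniformly. If that column lies in some $\mathcal P_i$, add $i$ to $R'$. Otherwise stop without output.

Let $R$ be critical and suppose $R'\subsetneq R$. Since $Z$ is increasing, $Z(R'^c)>2Z(R^c)$. The support drawn therefore meets a collection indexed by $R\setminus R'$ with probability at least $1/2$. So the step adds an element of $R\setminus R'$ with probability at least $1/(2k)$. Each critical set is thus output with probability at least $(2k)^{-r}$, which proves the claim. ∎

### A.4 Large supports

The last lemma shows that, without a cap, the chain cannot bypass the bottleneck through large supports.

**Lemma 6.** *In the setting of either theorem, suppose $K=\lceil ns_\star\log^2p\rceil$. There is an event $\mathcal E$ of probability tending to one such that, for all $0\le\sigma\le p^a$, $K-m\le k\le K$ and $T\subseteq S_\star$,*
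$$
\mathbb E\big[f_{\sigma,k}(V_T)\mathbf 1_{\mathcal E}\big]\le5(2K/p)^{|T|}.
$$

*Proof.* Put $\ell=|T|$ and $p'=p-s_\star$. Call $\delta\subseteq\mathcal U$ *regular* if $\Gamma_\delta\succeq(K/64)I$.

Let $K/2\le j\le K$. By Hoeffding's inequality, a uniform $j$-subset of $\mathcal U$ has at least $K/16$ noise columns in each view, except with probability $e^{-cK}$. Since $n=o(K)$, the standard bound on the smallest singular value of a Gaussian matrix shows that such a subset is regular, except with probability $e^{-cK}$.

Let $\mathcal E$ be the event on which both of the following hold:

- for every such $j$, at most a fraction $e^{-c'K}$ of the $j$-subsets of $\mathcal U$ are irregular;
- every data column has squared norm at most $20n$.

For small $c'$, Markov's inequality and $n\ge\log p$ give $\mathbb P(\mathcal E)\to1$.

The function $\Psi$ in (3) depends only on the direction of $(u,v)\in\mathbb R^{2n}$. Under $\mathbf N(0,\Gamma)$, this direction has density
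$$
g_\Gamma(\omega)=(\det\Gamma)^{-1/2}(\omega^{\mathsf T}\Gamma^{-1}\omega)^{-n}
$$
with respect to the uniform law on the sphere.

*Irregular supports.* On $\mathcal E$, a regular $\delta$ of size at most $K$ has $\Gamma_\delta$ of condition number at most $1280n$. Hence $g_{\Gamma_\delta}\ge(1280n)^{-n}$. Also, $\Psi\ge e^{\sigma-1}$ on a spherical cap of radius $1/(2+2\sigma)$, whose uniform measure is at least $(6+6\sigma)^{-2n}$. So $z_\sigma(\delta)\ge e^\sigma p^{-C_1n}$, and
$$
Z_k(\mathcal U)\ge\tfrac12\binom{p'}ke^\sigma p^{-C_1n}.
$$
Always $z_\sigma\le e^\sigma$, and $\binom{p'}{k-\ell}\le\binom{p'}k$. The irregular supports therefore contribute at most $2e^{-c'K}p^{C_1n}\le p^{-s_\star}$ to $f_{\sigma,k}(V_T)$.

*Regular supports.* Let $\delta$ be regular and write $\Gamma=\Gamma_\delta$. Adding $\ell$ columns changes $\Gamma$ to $\Gamma+UU^{\mathsf T}$, where $U\in\mathbb R^{2n\times\ell}$ contains those columns padded with zeros. On $\mathcal E$,
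$$
\mathrm{Tr}(U^{\mathsf T}\Gamma^{-1}U)\le1280\,n\ell/K=o(1).
$$
We also have
$$
0\preceq\Gamma^{-1}-(\Gamma+UU^{\mathsf T})^{-1}\preceq\Gamma^{-1}UU^{\mathsf T}\Gamma^{-1}.
$$
Put $y=\Gamma^{-1}\omega/\sqrt{\omega^{\mathsf T}\Gamma^{-1}\omega}$, so that $\|y\|^2\le64/K$. The last two displays give, on $\mathcal E$,
$$
\frac12\le\frac{g_{\Gamma+UU^{\mathsf T}}(\omega)}{g_\Gamma(\omega)}\le\big(1-\|U^{\mathsf T}y\|^2\big)^{-n}\le\exp\big(2n\|U^{\mathsf T}y\|^2\big).\tag{14}
$$

First let the added columns be $V_T$. Given $\mathcal U$ and $\omega$, the vector $U^{\mathsf T}y$ is centered Gaussian, and $2n\,\mathbb E\|U^{\mathsf T}y\|^2\le128n\ell/K=o(1)$. The upper bound in (14) thus gives
$$
\mathbb E\big[z_\sigma(\delta\cup V_T)\mathbf 1_{\mathcal E}\mid\mathcal U\big]\le2z_\sigma(\delta).
$$
Next let the added columns range over the $\ell$-subsets of $\mathcal U\setminus\delta$. The lower bound in (14) and double counting give, on $\mathcal E$,
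$$
\sum_{\delta\text{ regular},\ |\delta|=k-\ell}z_\sigma(\delta)\le2\,\frac{\binom k\ell}{\binom{p'-k+\ell}{\ell}}\,Z_k(\mathcal U)\le2(2K/p)^\ell Z_k(\mathcal U).
$$
The regular supports therefore contribute at most $4(2K/p)^\ell$ to the expectation. Adding the irregular contribution completes the proof. ∎
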